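\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Def.}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\rc}{\mathrm{rc}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Pp}{\mathcal{P}_{\perp}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cO}{\mathcal{O}}

\title{The Price of a Ceiling:\\ The Exact Recovery Threshold of Clipped Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine exactly how much clipping trace-norm minimization can undo. A random matrix, of rank proportional to its dimensions, is clipped at a ceiling $C$, and each entry is revealed with probability $p$. For every $C$ and every $p\le 1$ we give an explicit threshold. Above it the matrix is recovered exactly with high probability, and below it recovery fails. The threshold is strictly higher than that of an equal number of Gaussian measurements, and it depends on the singular values. Both effects come from one factor, which involves the variance of the entries below the ceiling. For example, let an $n\times n$ matrix have $r$ equal singular values, with $r/n$ small. If half of it is clipped, then about $13nr$ unclipped entries are necessary and sufficient, against $6nr$ Gaussian measurements. The proof splits each candidate dual certificate into a part with Gaussian entries and a part with the spectrum of a Gaussian matrix. It also covers floor effects and other value-dependent observation rules.
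\end{abstract}

\section{Introduction}

A measurement has a \emph{ceiling effect} when all values above some level are recorded as that level. In this paper, we ask how severe a ceiling a low-rank matrix can survive.

\subsection{Ceiling effect}

Rating scales have a top score and sensors saturate. In both cases the lost values are the largest ones, so the pattern of losses is a function of the unknown data. Teshima, Xu, Sato and Sugiyama \cite{TXSS} proposed to restore such values from low-rank structure, and named the task \emph{clipped matrix completion} (CMC). In their simulations, trace-norm methods still worked when half of the entries were clipped. Their theory does not reach this regime, and it does not say where recovery stops.

\subsection{Our problem: the threshold of CMC}

Let $M\in\R^{n_1\times n_2}$ have rank $r$, and let $\Omega$ contain each index independently with probability $p$. We see $\min\{M_{ij},C\}$ for $(i,j)\in\Omega$. Write $S=\{(i,j)\in\Omega: M_{ij}<C\}$ for the unclipped observations. The estimator of \cite{TXSS} is
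\begin{equation}\label{eq:cmc}
\min_X \|X\|_\tr\quad\text{subject to}\quad X_{ij}=M_{ij}\ \text{ on } S,\qquad X_{ij}\ge C\ \text{ on }\Omega\setminus S .
\end{equation}
Our goal is to find the exact range of $(p,C,r)$ in which its solution is $M$.

\subsubsection*{Limitations of the existing theory.}
\begin{enumerate}
\item The guarantee of \cite{TXSS} assumes that four measures of information loss are small. For the random matrices studied here, one of them diverges at every fixed clipping rate (Section~\ref{sec:related}).
\item The standard theory of sharp thresholds \cite{ALMT,DGM} needs measurements that are rotation invariant and independent of $M$. Unclipped entries are neither. When $p=1$, the set $S$ is a deterministic function of $M$.
\end{enumerate}

\subsection{Our contribution and approach}

\subsubsection*{1) We find the exact threshold (Section~\ref{sec:main}).}
Theorem~\ref{thm:main} gives matching conditions for success and failure at every ceiling, sampling rate, aspect ratio and rank fraction.

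\subsubsection*{2) We identify what a ceiling costs (Sections~\ref{sec:conseq} and~\ref{sec:num}).}
Clipping removes entries, and it also makes the remaining entries less useful. We compute the second loss. Unlike in ordinary matrix completion, it depends on the singular values of $M$.

\subsubsection*{3) We give a method for value-dependent sampling (Appendices~\ref{app:general} and~\ref{app:proof}).}
We develop a calculus for matrices that are built from $M$ by alternating entrywise and spectral operations. It gives the threshold for a general rule that hides entries according to their values.

\subsection{Additional notation}

We write $n=n_2$. The trace, operator and Frobenius norms are $\|\cdot\|_\tr$, $\|\cdot\|_\op$ and $\|\cdot\|_\F$. The $k$-th largest singular value is $\sigma_k$, and $\circ$ is the entrywise product. The variables $Z,Z',Z''$ are independent standard normals, with density $\phi$ and distribution function $\Phi$. ``W.h.p.'' means with probability tending to one as $n\to\infty$.

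\section{Feasibility of CMC: the exact threshold}\label{sec:main}

\subsection{Definitions and intuition}

We use the random orthogonal model of Cand\`es and Recht \cite{CR}, scaled so that the entries have mean square one.

\begin{assumption}\label{as:model}
We have $n_1\le n$, $n_1/n\to\beta\in(0,1]$ and $r/n_1\to\rho\in(0,1)$. The matrix is $M=U\Sigma V^\top$, where $U\in\R^{n_1\times r}$ and $V\in\R^{n\times r}$ are independent and uniformly distributed with orthonormal columns. The positive diagonal matrix $\Sigma$ is deterministic, and
\[
\|\Sigma\|_\F^2=n_1n,\qquad \|\Sigma\|_\op=O(\sqrt n),\qquad \frac{\|\Sigma\|_\tr^2}{r\|\Sigma\|_\F^2}\to\eta .
\]
\end{assumption}

The number $\eta\in(0,1]$ measures the flatness of the spectrum, and equals one for equal singular values. There is no bound on the condition number. By conditioning on singular values, the model includes normalized products of two Gaussian factors. The entries of $M$ are asymptotically standard normal, so the clipping rate is $1-\Phi(C)$.

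\begin{definition}[The information loss]
Define
\[
q=p\,\Phi(C),\qquad v=\mathrm{Var}(Z\mid Z<C)=1-\frac{C\phi(C)}{\Phi(C)}-\frac{\phi(C)^2}{\Phi(C)^2},\qquad
\kappa=1+\eta\,\frac{1-v}{v(1-q)} .
\]
\end{definition}

Here $q$ is the fraction of entries that are known exactly, and $v<1$ is their variance.

\begin{definition}[The threshold function]
Let $d=1-(1-\rho)(1-\beta\rho)$. Let $\mu$ be the Marchenko--Pastur law with mean one and ratio $\beta(1-\rho)/(1-\beta\rho)$. Define
\[
\Psi(\kappa)=\min_{\tau\ge0}\Big\{d+\kappa\rho\tau^2+(1-\rho)\int\Big(\sqrt{(1-\beta\rho)x}-\tau\Big)_+^2\,\mu(\mathrm dx)\Big\}.
\]
\end{definition}

The number $d$ counts the degrees of freedom of $M$ per entry. The value $\Psi(1)$ is the known threshold for Gaussian measurements \cite{ALMT,DGM}.

\subsection{The theorem}

\begin{theorem}[Exact threshold of CMC]\label{thm:main}
Fix $C\in\R$ and $p\in(0,1]$, and let Assumption~\ref{as:model} hold.
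\begin{enumerate}
\item If $q>\Psi(\kappa)$, then w.h.p.\ $M$ is the unique solution of \eqref{eq:cmc}.
\item If $q<\Psi(\kappa)$, then w.h.p.\ $M$ is not a solution of \eqref{eq:cmc}.
\end{enumerate}
\end{theorem}

A more general form is stated in Appendix~\ref{app:general} and proved in Appendix~\ref{app:proof}. We explain here where the formula comes from.

A dual certificate is a subgradient of the trace norm at $M$ that is supported on $S$. We show that every candidate produced by alternating projections has, approximately, an orthogonal decomposition $hM+g+c$. The entries of $g$ look like Gaussians independent of $M$ and $S$. The matrix $c$ has the spectrum of a Gaussian matrix independent of $U$ and $V$. Being supported on $S$ forces $c$ to carry a share of at least $1-q$ of a suitably weighted squared norm. Being a subgradient allows it a share of at most $1-\Psi(\kappa)$. This gives failure when $q<\Psi(\kappa)$. The same comparison for the primal problem gives an approximate certificate when $q>\Psi(\kappa)$. The rest of the proof turns this into exact recovery.

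\section{Consequences for low ranks and heavy clipping}\label{sec:conseq}

The minimum defining $\Psi$ is attained at some $\tau>0$, so $\Psi$ is strictly increasing. Since $\kappa>1$, unclipped entries are strictly less useful to the trace norm than Gaussian measurements. The loss grows with $\eta$, so a flat spectrum is the hardest case. For a sampling pattern that is independent of $M$, exact recovery does not depend on $\Sigma$ at all.

\begin{corollary}[Small rank fraction]\label{cor}
Fix $C$, $\beta$, $\eta$ and $\varepsilon>0$, and let
\[
m^*=r(n_1+n_2)+\Big(1-\eta+\frac{\eta}{v}\Big)\,r\,(\sqrt{n_1}+\sqrt{n_2})^2 .
\]
For all sufficiently small $\rho$, recovery succeeds w.h.p.\ if $q\,n_1n_2\ge(1+\varepsilon)m^*$, and fails w.h.p.\ if $q\,n_1n_2\le(1-\varepsilon)m^*$.
\end{corollary}

\begin{proof}
Let $\rho\to0$. Taking $\tau$ at the upper edge of the spectrum removes the integral. If $\tau$ stays away from that edge and below it, the integral is bounded below. Hence $\Psi(\kappa)/\rho\to1+\beta+\kappa(1+\sqrt\beta)^2$, uniformly for bounded $\kappa$. Now $\kappa$ is bounded because $q\le\Phi(C)$, and $\kappa\to1-\eta+\eta/v$ as $q\to0$.
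\end{proof}

Every clipping rate below one can therefore be undone at some positive rank fraction. If the fraction $\alpha=\Phi(C)$ below the ceiling tends to zero, then $1/v\sim2\log(1/\alpha)$. For square matrices with a flat spectrum this gives $m^*\sim8nr\log(1/\alpha)$.

\section{Related work}\label{sec:related}

\subsection{Matrix completion and phase transitions}

\subsubsection*{Theory.}
Exact completion from uniform samples was established in \cite{CR} and sharpened by the golfing scheme \cite{Gross}. The optimal order of the sample size was obtained recently \cite{Hariri,Yan}. For Gaussian measurements, the curve $\Psi(1)$ was proposed and tested in \cite{DGM} and proved in \cite{ALMT}. Capponi and Stojnic \cite{CS} study sharp transitions for a fixed missing block. In all of these works the measurements are chosen independently of the matrix.

The formula closest to ours is due to Chen, Lai and Maleki \cite{CLM}, for phase-only Gaussian measurements. Their threshold also depends on the ratio of the trace norm to the Frobenius norm.

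\subsubsection*{Methodology.}
Our shapes are the graph matrices of \cite{AMP}. Jones and Pesenti \cite{JP} use a related expansion for iterations on vectors. That an entrywise nonlinearity acts on the spectrum like independent noise is known for a single layer \cite{PW}. We need this, together with a converse statement about entries, under repeated composition.

Studying a convex program through a first-order method follows universality proofs such as \cite{DSL}. Our two inequalities play the role of Gordon's theorem \cite{Gordon}. The iteration in Lemma~\ref{lem:absorb} is modeled on golfing and on orthogonal AMP \cite{MP}. Counting sign patterns after a random projection, as in Lemma~\ref{lem:spread}, is an idea from \cite{BES}.

\subsection{Related work on ceiling effects}

Theorem~1 of \cite{TXSS} applies to deterministic matrices and needs a quantity $\rho_\op$ to be below $1/4$. This quantity is at least $\|M\circ 1_{\{M>C\}}\|_\op/\|M\|_\op$. Under Assumption~\ref{as:model} the ratio has order $\sqrt n$, because the matrix in the numerator has mean entry close to $\phi(C)$.

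For $C=0$ and $p=1$, CMC is known, up to a sign, as completion with ReLU sampling. Liu et al.\ \cite{LWHQB} prove uniqueness and local strong convexity for positive semidefinite matrices, and verify their assumptions for Gaussian factors of rank $O(\log n)$. Naik et al.\ \cite{Naik} found empirically that convex methods suffer under such sampling. Error bounds and consistency under value-dependent observation are given in \cite{BC,MR}. Clipped or truncated linear measurements of vectors are studied in \cite{AFRT,DRZ}. We know of no earlier sharp threshold for completing a matrix whose own values decide which entries are seen.

\section{Numerical values}\label{sec:num}

The numbers in this section are evaluations of our formulas. We ran no simulations. The table shows Corollary~\ref{cor} for square matrices with a flat spectrum.

\begin{center}
\begin{tabular}{lcccccc}
\hline
Clipping rate & $\to0$ & $0.1$ & $0.25$ & $0.5$ & $0.9$ & $0.99$\\
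\hline
Variance $v$ & $1$ & $0.71$ & $0.53$ & $0.36$ & $0.17$ & $0.097$\\
$m^*/(nr)=2+4/v$ & $6$ & $7.6$ & $9.5$ & $13$ & $26$ & $43$\\
\hline
\end{tabular}
\end{center}

For $\beta=\eta=p=1$ and $C=0$, Theorem~\ref{thm:main} gives a critical rank of about $0.08n$. The same number of Gaussian measurements would allow about $0.16n$.

The synthetic experiment of \cite{TXSS} has size $500\times800$, rank $30$ and $p=0.8$. With $\eta=1$, our formula puts the critical clipping rate near $0.55$. In that experiment the trace-norm methods succeeded at rate $0.5$, and only a factorized method is reported to succeed beyond $0.6$. Those matrices are nonnegative and do not follow our model, so the agreement is only suggestive.

\section{Conclusion}

We found the exact threshold of trace-norm minimization for clipped matrix completion. The ceiling enters through two numbers: the fraction of entries that it leaves, and their variance. The result is asymptotic, and concerns this estimator on centered, noiseless matrices of proportional rank. We leave open the critical case $q=\Psi(\kappa)$ and the constant for $r=o(n)$.

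\appendix

\section{Extension of Theorem~\ref{thm:main} to floor effects and other rules}\label{app:general}

Let $\Xi$ be an $n_1\times n$ standard Gaussian matrix independent of $M$. Let $D\subset\R^2$ be a fixed open set whose boundary has measure zero. Redefine
\[
S=\{(i,j):(M_{ij},\Xi_{ij})\in D\},\qquad q=\Prob((Z,Z')\in D),\qquad v=\mathrm{Var}(Z\mid (Z,Z')\in D).
\]
Assume $0<q<1$, and keep the formula for $\kappa$. This covers a floor together with a ceiling. It also covers any observation probability that is a piecewise continuous function of the entry.

\begin{theorem}\label{thm:general}
Under Assumption~\ref{as:model}, consider minimizing $\|X\|_\tr$ subject to $X=M$ on $S$. If $q>\Psi(\kappa)$, then w.h.p.\ $M$ is the unique minimizer. If $q<\Psi(\kappa)$, then w.h.p.\ $M$ is not a minimizer.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $D=(-\infty,C)\times(-\infty,\Phi^{-1}(p))$. Almost surely no entry equals $C$, so the inequalities in \eqref{eq:cmc} are strict at $M$. The two convex programs then coincide near $M$. Hence $M$ is a minimizer, or the unique minimizer, of one if and only if it is of the other.
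\end{proof}

\section{Proof of Theorem~\ref{thm:general}}\label{app:proof}

\subsection{Preliminary}

For $n_1\times n$ matrices put $\langle A,B\rangle=\tr(A^\top B)/(n_1n)$ and $|A|=\langle A,A\rangle^{1/2}$. Distances and projections refer to $|\cdot|$ unless we say otherwise. Let $\|A\|_\rc$ be $n^{-1/2}$ times the largest Euclidean norm of a row or column. The letter $K$ denotes positive constants that do not depend on $n$.

Put $\ell=\lceil\log\log n\rceil$. A deterministic sequence is \emph{negligible} if it is $O((\log n)^{-a})$ for every $a$. An example is $e^{-\ell^2/K}$. A random matrix $R$ is \emph{negligible} if w.h.p.\ $\|R\|_\rc$ is at most a negligible sequence.

Let $\Pp A=(I-UU^\top)A(I-VV^\top)$. Let $T^\perp$ be its range and $T$ its kernel. Put
\begin{gather*}
E=\sqrt n\,UV^\top,\qquad \cK_s=\{E+W: W\in T^\perp,\ \|W\|_\op\le s\sqrt n\},\\
L=\{Y: Y \text{ is supported on } S \text{ and its entries sum to } 0\}.
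\end{gather*}
Then $\cK_1$ is $\sqrt n$ times the subdifferential of the trace norm at $M$. We have $|M|=1$, $|E|^2\to\rho$ and $\langle E,M\rangle^2\to\eta\rho$. Note also that $\Psi(\kappa)\ge d>\rho$.

\subsection{Main lemma}

\begin{definition}[Dual certificate]
A dual certificate is a matrix supported on $S$ that is the sum of a member of $\cK_s$, for a constant $s<1$, and a negligible matrix.
\end{definition}

We use two conditions on the nonzero matrices $H$ that vanish on $S$.
\begin{itemize}
\item[(N1)] W.h.p., $|\tr(R^\top H)|\le K\sqrt n\log n\,\|R\|_\rc\|H\|_\tr$ for all such $H$ and all $R$.
\item[(N2)] For every negligible $\varepsilon_n$, w.h.p.\ $\|\Pp H\|_\tr>\varepsilon_n\|H\|_\tr$ for all such $H$.
\end{itemize}

\begin{lemma}[Main lemma]\label{lem:main}
If a dual certificate exists w.h.p., and (N1) and (N2) hold, then w.h.p.\ $M$ is the unique minimizer.
\end{lemma}

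\begin{proof}
Let $E+W+R$ be the certificate, and let $H\ne0$ vanish on $S$. The two are orthogonal. The subgradient inequality and (N1) give
\[
\|M+H\|_\tr-\|M\|_\tr\ge\frac{\tr(E^\top H)}{\sqrt n}+\|\Pp H\|_\tr\ge(1-s)\|\Pp H\|_\tr-K\log n\,\|R\|_\rc\|H\|_\tr .
\]
This is positive by (N2).
\end{proof}

\subsection{A calculus for matrix products and entrywise products}

Fix $r^+\ge r$ such that $r^+/n_1$ has a limit below one. Until Lemma~\ref{lem:N2} one can take $r^+=r$. Let $\mathcal I$ be the disjoint union of sets $\mathcal I_1,\mathcal I_2,\mathcal I_0$ of sizes $n_1,n,r^+$. Give each unordered pair of distinct indices two independent standard Gaussians, of colors 1 and 2.

Color 1 defines matrices $X_1$ on $\mathcal I_1\times\mathcal I_0$, $X_2$ on $\mathcal I_2\times\mathcal I_0$, and $\Xi$ on $\mathcal I_1\times\mathcal I_2$. Color 2 defines a matrix $G$ on $\mathcal I_1\times\mathcal I_2$. We realize $U$ as $X(X^\top X)^{-1/2}$, where $X$ consists of the first $r$ columns of $X_1$. We realize $V$ from $X_2$ in the same way.

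\subsubsection*{Shapes.}
A \emph{weight} is a deterministic function $f:\mathcal I\to[-1,1]$ that is constant on $\mathcal I_1$ and on $\mathcal I_2$. Put $\mathrm{av}(f)=n^{-1}\sum_a f(a)$.

A \emph{shape} $\alpha$ is a loopless multigraph with colored edges, a weight $f_x$ at each vertex $x$, a left mark and a right mark. The marks may coincide. No unmarked vertex may be isolated. The \emph{size} of a shape is its number of vertices and edges. If $\alpha$ has $k$ vertices, define the $\mathcal I\times\mathcal I$ matrix
\[
[\alpha]_{ij}=n^{1-k/2}\sum_{\varphi}\ \prod_x f_x(\varphi(x))\prod_{e}\mathrm{He}_{m_e}(\zeta_{\varphi(e)}).
\]
The sum is over injective labelings $\varphi$ by $\mathcal I$ that send the marks to $i$ and $j$. The last product is over colored pairs $e$ of vertices. Here $m_e$ is the edge multiplicity, $\zeta_{\varphi(e)}$ is the corresponding Gaussian, and $\mathrm{He}_m$ is the monic Hermite polynomial.

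A linear combination of shapes with deterministic coefficients is \emph{short} if the sizes are $\ell^{O(1)}$ and the absolute coefficients sum to at most $\exp(\ell^{O(1)})$. This bound is $n^{o(1)}$. A \emph{remainder} is $n^{-1/2}$ times a short combination.

Two labelings give orthogonal terms unless they have the same image. So for a shape of size $z$ we have $\E[\alpha]_{ij}^2\le z^{O(z)}$ when $i\ne j$, and $n$ times this when $i=j$. A polynomial $f$ of degree $z$ in Gaussians satisfies $\|f\|_{L^a}\le(a-1)^{z/2}\|f\|_{L^2}$ for $a\ge2$ \cite{Janson}. Hence, with probability at least $1-n^{-5}$,
\begin{equation}\label{eq:rem}
\text{a given remainder has off-diagonal entries } O(n^{-1/3}) \text{ and diagonal entries } O(n^{1/6}).
\end{equation}

\subsubsection*{Networks.}
The \emph{trivial network} is the shape with one vertex. Its matrix is $\sqrt n\,\mathrm{diag}(f)$. The other \emph{networks} are built from single edges by series and parallel composition. A \emph{block} is a single edge or a parallel composition. A \emph{chain} is a series composition of at least two blocks. Every nontrivial network is a block or a chain, and each of its vertices lies on a simple path between the marks.

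For nontrivial networks define
\[
(\alpha,\alpha')=\sum_{\psi}\ \prod_e m_e!\prod_{x\text{ unmarked}}\mathrm{av}(f_xf'_{\psi(x)}),
\]
where $\psi$ runs over the isomorphisms that preserve colors and each mark. This is an inner product of symmetrized tensors, so it is positive semidefinite. Blocks are orthogonal to chains. For two chains, the pairing factors over their blocks and the vertices that join them.

An \emph{element} is a short combination of networks plus a remainder. We always keep this expression together with the matrix. An element is \emph{bounded} if its networks have size $O(1)$ and their absolute coefficients sum to $O(1)$.

A \emph{rectangular element} has weights $1_{\mathcal I_1}$ and $1_{\mathcal I_2}$ at the marks, and is viewed as an $n_1\times n$ matrix. We allow it to contain also a \emph{constant term}, which is a multiple of the shape with two marks and no edge. It is \emph{centered} if this term is zero. Constant terms will never enter a matrix product.

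The \emph{scalar model} assigns jointly Gaussian centered variables, with covariance $(\cdot,\cdot)$, to the chains and to the two single edges. To a parallel composition of these it assigns the Wick product of their variables. Every rectangular element thus has a scalar model, whose mean is its constant term.

\begin{lemma}[Product rules]\label{lem:rules}
Consider shapes of size $\ell^{O(1)}$.
\begin{enumerate}
\item[(i)] Let $\alpha,\alpha'$ be networks. Up to a remainder, $n^{-1/2}[\alpha][\alpha']$ is a sum over $j\ge0$. Term $j$ deletes the last $j$ blocks of $\alpha$ and the first $j$ blocks of $\alpha'$, and joins the rest, multiplying the weights at the junction. Its coefficient is $1$ for $j=0$. For $j\ge1$ it is the pairing of the two deleted segments, the first one reversed, times $\mathrm{av}(ff')$. Here $f,f'$ are the weights at the right mark of $\alpha$ and the left mark of $\alpha'$.
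\item[(ii)] If $A$ is a remainder and $B$ is a network or a remainder, then $AB/\sqrt n$ and $BA/\sqrt n$ are remainders.
\item[(iii)] The entrywise product of rectangular elements is a rectangular element. Its scalar model is the product of their scalar models.
\end{enumerate}
\end{lemma}

\begin{proof}
Take any two shapes, of total size $z$. In their matrix product, the right mark of $\alpha$ and the left mark of $\alpha'$ become one vertex $x_0$. Split the sum according to which further pairs of vertices receive equal labels. Call $x_0$ and these merged vertices \emph{shared}. Expand products of Hermite polynomials of the same Gaussian in the Hermite basis.

Some unmarked vertices may lose all their edges. Such vertices are shared, and we delete them by summing over their labels. Deleting $k$ vertices gives $n^k$ times the product of the values $\mathrm{av}(ff')$ at those vertices. The corrections for injectivity are, by inclusion--exclusion, shapes with modified weights and an extra factor of at most $1/n$. If $u$ shared vertices survive, counting powers of $n$ shows that the resulting shape enters $n^{-1/2}[\alpha][\alpha']$ with the factor
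\[
n^{(1-u)/2}.
\]
All other coefficients have total size $z^{O(z)}$.

Suppose $\alpha$ has a path between its marks. Follow it from $x_0$ to the first surviving vertex. That vertex is $x_0$, or it is the end of a canceled edge. In both cases it is shared, so $u\ge1$. The same holds for $\alpha'$. This proves (ii) when $B$ is a network. For two remainders the total factor is at most $n^{-1}n^{1/2}$, which completes (ii).

For (i), the terms with $u\ge2$ are remainders. Let $x$ be the only surviving shared vertex. In each network, the deleted vertices form a union of components of the graph with $x$ removed. Every such component contains a mark, and the outer marks are not deleted. So either $x=x_0$ and nothing is deleted, or exactly the segment between $x$ and $x_0$ cancels in each network. In the second case the merging is an isomorphism of the two segments. The constant term of $\mathrm{He}_m\mathrm{He}_{m'}$ is $m!\,1_{m=m'}$, which gives the stated coefficient.

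For (iii), merge the left marks and the right marks and expand in the same way. The factor is now $n^{-u/2}$, where $u$ counts the surviving shared unmarked vertices. So remainders stay remainders, and only $u=0$ matters for networks. Removing the marks from a network leaves one component for each of its parallel chains. The terms with $u=0$ therefore pair some chains of $\alpha$ with chains of $\alpha'$, and replace each pair by its pairing. The edges between the marks multiply as Hermite polynomials. This is the multiplication formula for Wick products \cite{Janson}.
\end{proof}

Sizes add under both products. So $\ell^{O(1)}$ successive multiplications by uniformly short elements give an element.

For a rectangular element $A$, let $\|A\|$ be the $L^2$ norm of its scalar model. We call $A$ a \emph{chain element} or a \emph{block element} if it is centered and all of its networks are of that kind.

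\begin{lemma}[Entries and spectra]\label{lem:facts}
Each of the following holds with probability $1-O(n^{-4})$.
\begin{enumerate}
\item[(a)] All row averages and column averages of a rectangular element equal its constant term up to $O(n^{-1/3})$.
\item[(b)] In a matrix product of $\ell^{O(1)}$ elements, each divided by $\sqrt n$, the diagonal entries indexed by $\mathcal I_1$ agree up to $O(n^{-1/3})$. The same holds for $\mathcal I_2$.
\item[(c)] Suppose that the factors in (b) are among $X_1$, $X_2$, one block element $c$, their transposes and trivial networks. Replacing $c$ by $\|c\|G$ changes the diagonal entries by $O(n^{-1/3})$.
\item[(d)] For a bounded centered rectangular element $W$, there is a constant $b$ with $\tr(WW^\top/n)^m\le nb^{2m}$ for $m=\ell^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Averaging a nontrivial network over one mark turns that mark into an unmarked vertex that is not isolated, and leaves a factor $n^{-1/2}$. The argument for \eqref{eq:rem} applies.

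(b) Nontrivial networks have zero diagonal. By \eqref{eq:rem}, only the trivial networks contribute, and their weights are constant on $\mathcal I_1$ and on $\mathcal I_2$.

(c) Expand by rule (i), treating $c$ as a single letter. The two ends of $c$ have weights supported on $\mathcal I_1$ and $\mathcal I_2$. Every edge from $X_1$ or $X_2$ has an end supported on $\mathcal I_0$. So $c$ can cancel only against $c^\top$, and the expansion depends on $c$ only through $(c,c)=\|c\|^2$.

(d) Multiplying any network by a network of size $O(1)$ gives $O(1)$ terms in rule (i), each with coefficient $O(1)$. After $2m$ multiplications the absolute coefficients sum to at most $K^m$.
\end{proof}

Applying (a) to $A\circ A$ gives $|A|=\|A\|+O(n^{-1/6})$ and $\|A\|_\rc\le\|A\|+O(n^{-1/6})$.

\subsubsection*{Polynomial versions of $M$, $E$ and $\Pp$.}
W.h.p.\ the spectra of $X_1^\top X_1/n$ and $X_2^\top X_2/n$ lie in a fixed compact interval of $(0,\infty)$. On it, $x^{-1/2}$ has polynomial approximations of degree $k$ with error $Ke^{-k/K}$ and coefficients $e^{O(k)}$. Take $k=\ell^2$. We obtain elements $t$, $\tilde E$, $\sqrt nQ_1$ and $\sqrt nQ_2$, with $Q_1,Q_2$ symmetric, such that
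\[
\frac{t-M}{\sqrt n},\qquad \frac{\tilde E-E}{\sqrt n},\qquad Q_1-(I-UU^\top),\qquad Q_2-(I-VV^\top)
\]
have negligible operator norm. A constant $k$ gives bounded elements with any fixed accuracy.

The nontrivial networks in these elements are paths, and each of their edges has an end in $\mathcal I_0$. So $t$ and $\tilde E$ are chain elements. We rescale so that $\|t\|=1$. Write $\cQ A=Q_1AQ_2$. The argument for Lemma~\ref{lem:facts}(c), with the constants read off from $c=G$, shows that for every block element $c$
\begin{equation}\label{eq:Q}
\cQ c=(1-d_n)c+\text{a chain element},\qquad \|\cQ c\|^2=(1-d_n')\|c\|^2 .
\end{equation}
Here $d_n,d_n'\to d$ do not depend on $c$. Finally, every rectangular element has an orthogonal decomposition
\begin{equation}\label{eq:dec}
a+ht+g+c ,
\end{equation}
where $a$ is constant, $h\in\R$, $g$ is a chain element with $(g,t)=0$, and $c$ is a block element.

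\subsubsection*{Two approximation lemmas.}
For an odd function $f$, let $f(W)$ replace each singular value $x\sqrt n$ of $W$ by $f(x)\sqrt n$.

\begin{lemma}[Trimming]\label{lem:trim}
Let $W$ be a centered rectangular element with $\tr(WW^\top/n)^m\le Knb^{2m}$ w.h.p., where $m=\ell^2$ and $e^{-\ell^2}\le b\le K$. Let $W^>$ be the part of its singular value decomposition above $2b\sqrt n$. Then $W^>$ and $\cQ W^>$ are negligible. If $b$ is constant and $f$ is a fixed odd polynomial, the same holds for $f(W^>)$ and $\cQ f(W^>)$.
\end{lemma}

\begin{proof}
We have $W^>W^{>\top}/n\preceq K(2b)^{-2m}(WW^\top/n)^m$, and the same bound for $f(W^>)$. By Lemma~\ref{lem:facts}(b), each diagonal entry of $Q_1(WW^\top/n)^mQ_1$ is within $O(n^{-1/3})$ of their average. So it is at most $Kb^{2m}$. Every row of $\cQ W^>$ therefore has squared norm at most $K4^{-m}n$. The other cases, and the columns, are identical.
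\end{proof}

For a block element with $\|c\|\le K$, Lemma~\ref{lem:facts}(c) allows $b=3\|c\|+e^{-\ell^2}$. Hence
\begin{equation}\label{eq:blocktrim}
\cQ c=W+\text{a negligible matrix},\qquad W\in T^\perp,\qquad \|W\|_\op\le\big(6\|c\|+2e^{-\ell^2}\big)\sqrt n .
\end{equation}

A \emph{cutoff} is a function $w:\R^2\to\R$ with compact support in $D$ whose Fourier transform is $O(e^{-|\xi|^{1/2}})$. There are nonnegative bump functions with this decay and arbitrarily small support. By convolution, $1_D$ can be approximated in Gaussian $L^4$ by cutoffs with values in $[0,1]$.

\begin{lemma}[Cutoffs]\label{lem:cutoff}
For a fixed cutoff $w$ there is a polynomial $\tilde w$ such that $\tilde w(t,\Xi)$, taken entrywise, is an element, and the fourth moment of $\tilde w(t,\Xi)-w(M,\Xi)$ along each row and each column is w.h.p.\ uniformly negligible. At the argument $(Z,Z')$ we can require $\E\tilde w=\E w$, $\E\tilde wZ=\E wZ$ and $\E\tilde w^2\to\E w^2$.
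\end{lemma}

\begin{proof}
Restrict the Fourier integral to $|\xi|\le\ell^4$. Replace the exponential by its Taylor polynomial of degree $k-1$, where $k=2\ell^{10}$. The error at $x\in\R^2$ is at most $Ke^{-\ell^2/2}+K(e\ell^4|x|/k)^k$. For $x=(t_{ij},\Xi_{ij})$, the row and column averages of $|x|^{4k}$ are at most $(Kk)^{2k}$, by Lemma~\ref{lem:facts}(a). So the fourth moment of the error is negligible, along rows and columns as well as in the scalar model. We can pass from $w(t,\Xi)$ to $w(M,\Xi)$ because $w$ is bounded and Lipschitz and $t-M$ is negligible. Adding a negligible affine function gives the two equalities.
\end{proof}

In particular, for every constant $q'<q$, w.h.p.
\begin{equation}\label{eq:deg}
S\text{ contains a fraction at least } q' \text{ of every row and every column.}
\end{equation}

\subsection{The threshold for approximate certificates}

Call a random matrix $A$ \emph{tame} if, for every $\varepsilon>0$, some bounded centered rectangular element $A'$ satisfies $|A-A'|\le\varepsilon$ w.h.p. Tame matrices form a linear space that contains $E$.

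\begin{lemma}\label{lem:tame}
If $A$ is tame, so are its projections $\cP_LA$ and $\cP_{\cK_s}A$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:facts}(a), the empirical moments of $(t,\Xi)$ converge to those of $(Z,Z')$. Polynomials are dense in Gaussian $L^4$, and $D$ has null boundary. So the matrix $1_S$ is approximated in empirical $L^4$, to any fixed accuracy, by a fixed polynomial in $\Xi$ and a bounded version of $t$. Bounded elements have bounded empirical fourth moments. Hence $1_S\circ A$ is approximated by bounded elements, and the mean $\bar A$ of $A$ over $S$ by deterministic numbers. The same follows for $\cP_LA=1_S\circ(A-\bar A)$. This matrix has mean zero, so the constant term of its approximant is small and can be dropped.

Next, $\cP_{\cK_s}A=E+f_s(\Pp A)$, where $f_s(x)=\min\{x,s\}$ for $x\ge0$. The matrix $\Pp A$ is tame, by the bounded versions of $Q_1$ and $Q_2$. The map $f_s$ is the projection onto an operator-norm ball, so it is 1-Lipschitz. It remains to treat $f_s(W)$ for a bounded centered element $W$. Take $b$ from Lemma~\ref{lem:facts}(d), approximate $f_s$ uniformly on $[0,2b]$ by an odd polynomial, and apply Lemma~\ref{lem:trim}.
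\end{proof}

Fix $s\le1$. Put $Y_0=E$ and $Y_{k+1}=\cP_{\cK_s}\cP_LY_k$. Each $Y_k$ is tame. This is projected gradient descent for $F(Y)=\frac12\dist(Y,L)^2$ on $\cK_s$. If $Y_*$ is a minimizer, the optimality condition and the standard convergence rate give
\begin{equation}\label{eq:pgd}
\tfrac12|\cP_{L^\perp}(Y_k-Y_*)|^2\le F(Y_k)-F(Y_*)\le\frac{1}{2k}.
\end{equation}

\begin{lemma}[Approximate certificates]\label{lem:approx}
If $q>\Psi(\kappa)$, there is $s<1$ such that $\dist(\cK_s,L)\to0$ in probability. If $q<\Psi(\kappa)$, then w.h.p.\ $\dist(\cK_1,L)\ge1/K$.
\end{lemma}

\begin{proof}
We have $qv\le\E[Z^21_D]<1$. Define $\lambda>0$ by $\lambda^2=(1-qv)/(v(1-q))$. Let $\cA$ be the self-adjoint map that multiplies the component along $M$ by $\lambda$ and fixes the orthogonal complement. Then $\cA E\in T$ and
\[
|\cA E|^2\to\rho\big(1+\eta(\lambda^2-1)\big)=\kappa\rho>0 .
\]
Consider a centered element $ht+g+c$ of bounded norm, decomposed as in \eqref{eq:dec}. The next two paragraphs hold up to $o(1)$ in probability.

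\paragraph{(The entries).}
By Lemma~\ref{lem:facts}(a), the matrices $M,g,c$ are orthogonal. Moreover the empirical law of $(M_{ij},\Xi_{ij},g_{ij})$ approaches that of $(Z,Z',\|g\|Z'')$, together with its second moments. Let $\bar z=\E[Z\mid (Z,Z')\in D]$, and put
\[
B_1=\frac{1_S\circ(M-\bar z)}{qv},\qquad B_2=\frac{1_S\circ g}{q},\qquad c_1=B_1-M,\qquad c_2=B_2-g .
\]
Then $B_1$ and $B_2$ lie in $L$ and are orthogonal, with $|B_1|^2=1/(qv)$ and $|B_2|^2=|g|^2/q$. The matrices $M,g,c_1,c_2$ are pairwise orthogonal, with $|c_1|^2=1/(qv)-1$ and $|c_2|^2=(1/q-1)|g|^2$.

\paragraph{(The spectrum).}
The block element $c$ is orthogonal to $\cA E$, since $t$ and $\tilde E$ are chain elements. By Lemma~\ref{lem:facts}(c) and the method of moments, $\Pp c$ has the singular value distribution of $|c|\Pp G$, including its second moment. So for bounded deterministic $a\ge0$,
\begin{equation}\label{eq:spec}
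\dist(c,a\cA\cK_s)^2=d|c|^2+\kappa\rho a^2+(1-\rho)\int\Big(|c|\sqrt{(1-\beta\rho)x}-sa\Big)_+^2\mu(\mathrm dx).
\end{equation}

\paragraph{(The case $q>\Psi(\kappa)$).}
By continuity, there are $s<1$, $\tau>0$ and $q_0<q$ such that the right side of \eqref{eq:spec} is $q_0|c|^2+o(1)$ at $a=\tau\|c\|$. Let $H=\cP_LY_*-Y_*$. It is tame by \eqref{eq:pgd}. It satisfies $|H|\le1$ and $H\perp L$. Optimality gives $\langle H,Y\rangle\le-|H|^2\le0$ for all $Y\in\cK_s$.

Approximate $H$ within $\varepsilon$ by $ht+g+c$. The constants in $O(\varepsilon)$ below do not depend on $\varepsilon$. Orthogonality to $B_1$ and $B_2$ gives $\langle c,c_1\rangle=-h+O(\varepsilon)$ and $\langle c,c_2\rangle=-|g|^2+O(\varepsilon)$. Thus
\[
0\le\Big|c+\frac{qvh}{1-qv}c_1+\frac{q}{1-q}c_2\Big|^2=|c|^2-\frac{qv}{1-qv}h^2-\frac{q}{1-q}|g|^2+O(\varepsilon).
\]
Multiplying by $1-q$ and rearranging,
\[
|c|^2\ge q\big(\lambda^{-2}h^2+|g|^2+|c|^2\big)-O(\varepsilon)=q|\cA^{-1}H|^2-O(\varepsilon).
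\]
On the other hand, let $Y\in\cK_s$ attain the distance in \eqref{eq:spec}. Since $\langle \cA Y,\cA^{-1}H\rangle\le0$,
\[
|c|^2=\langle c,\cA^{-1}H\rangle+O(\varepsilon)\le\langle c-a\cA Y,\cA^{-1}H\rangle+O(\varepsilon)\le\sqrt{q_0}\,|c|\,|\cA^{-1}H|+O(\varepsilon).
\]
So $|c|^2\le q_0|\cA^{-1}H|^2+O(\varepsilon)$. The two bounds give $|H|^2=O(\varepsilon)$. Finally, $|H|=\dist(\cK_s,L)$.

\paragraph{(The case $q<\Psi(\kappa)$).}
Let $Y\in\cK_1$ be tame. Approximate it within $\varepsilon$ by $ht+g+c$, and put $e=\varepsilon+\dist(Y,L)$. Every $Y'\in L$ satisfies $\langle Y',B_1\rangle=\langle Y',M\rangle/(qv)$ and $\langle Y',B_2\rangle=\langle Y',g\rangle/q$. Hence
\[
0\le|Y-hB_1-B_2|^2=h^2+|g|^2+|c|^2-\frac{h^2}{qv}-\frac{|g|^2}{q}+O(e).
\]
Multiplying by $q$ and rearranging,
\[
|c|^2\ge(1-q)|\cA Y|^2-O(e)\ge(1-q)\kappa\rho-O(e).
\]
Now use \eqref{eq:spec} with $s=1$ and $a=1-q$, and then the first of these inequalities:
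\[
\Psi(\kappa)|c|^2-o(1)\le|c-(1-q)\cA Y|^2=(2q-1)|c|^2+(1-q)^2|\cA Y|^2+O(e)\le q|c|^2+O(e).
\]
So $e\ge1/K$, with $K$ independent of $Y$ and $\varepsilon$. Apply this to $Y_k$, with $\varepsilon$ small and $k$ a large constant, and use \eqref{eq:pgd}.
\end{proof}

\subsection{A dual certificate exists with high probability}

Lemma~\ref{lem:approx} leaves an error that is small in mean square. The next lemma moves such an error into $T^\perp$, with control of the operator norm.

\begin{lemma}[Absorption]\label{lem:absorb}
Let $q>d$. There is a constant $K_0$ such that every rectangular element $\Delta$ with $\|\Delta\|\le1$ can w.h.p.\ be written as $\Delta=Y+W+R$. Here $Y$ is supported on $S$, $R$ is negligible, $W\in T^\perp$ and $\|W\|_\op\le(K_0\|\Delta\|+o(1))\sqrt n$.

The same holds if $T$ and $d$ are defined from the column spaces of all $r^+$ columns of $X_1$ and $X_2$, with $M$ unchanged.
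\end{lemma}

\begin{proof}
Since $D$ is open, there are cutoffs with $\E w_0=\E w_1Z=1$ and $\E w_0Z=\E w_1=0$. Since $q>d$, a cutoff $w$ close to $1_D/q$ satisfies
\[
\E w=1,\qquad \theta^2:=(\E w^2-1)\frac{d}{1-d}<1 .
\]
Write $\Delta=a+ht+g+c$ as in \eqref{eq:dec}, and put
\[
\tilde Y=a\,\tilde w_0(t,\Xi)+h\,\tilde w_1(t,\Xi)+\tilde w(t,\Xi)\circ g .
\]
The fourth moments of $g$ along rows and columns are $3\|g\|^4+o(1)$. So by Lemma~\ref{lem:cutoff}, $\tilde Y$ differs negligibly from a matrix supported on $S$.

In the scalar model, $t$, $\Xi$ and $g$ are independent. The moment conditions therefore show that $\tilde Y$ has constant term $a$ and chain part $ht+g$. Hence $c'=\Delta-\tilde Y$ is a block element, and
\[
\|c'\|\le\|c\|+K(|a|+|h|)+\big(\E w^2-1+o(1)\big)^{1/2}\|g\| .
\]
By \eqref{eq:Q}, $\Delta'=c'-\cQ c'/(1-d_n)$ is a chain element with $\|\Delta'\|^2=(\frac{d}{1-d}+o(1))\|c'\|^2$. Since $(c',t)=0$ and $|\cQ t|=o(1)$, we also have $|(\Delta',t)|\le o(1)\|c'\|+O(n^{-1/6})$. We have obtained
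\[
\Delta=\tilde Y+\frac{\cQ c'}{1-d_n}+\Delta'.
\]

Repeat this step with $\Delta'$ in place of $\Delta$. From the second step on, $a=0$, $c=0$ and $|h|\le o(1)\|\Delta\|+O(n^{-1/6})$. So $\|\Delta'\|\le(\theta+o(1))\|\Delta\|+O(n^{-1/6})$, uniformly over the steps. After $\ell^2$ steps all combinations are still short, and the last $\Delta'$ is negligible. The norms $\|c'\|$ sum to at most $K\|\Delta\|+o(1)$, where $\Delta$ is the original element. Apply \eqref{eq:blocktrim} to each $\cQ c'$ and add the results.

The proof used only \eqref{eq:Q}, \eqref{eq:blocktrim} and $M\in T$. These hold for the larger $T$ as well.
\end{proof}

\begin{lemma}\label{lem:cert}
If $q>\Psi(\kappa)$, a dual certificate exists w.h.p.
\end{lemma}

\begin{proof}
Take $s$ from Lemma~\ref{lem:approx}, and let $\varepsilon>0$. By \eqref{eq:pgd}, for some constant $k$ the tame matrix $Y_k\in\cK_s$ has $\dist(Y_k,L)\le\varepsilon$ w.h.p. Choose a bounded centered element $W'$ within $\varepsilon$ of $Y_k-E$. Take $b$ from Lemma~\ref{lem:facts}(d), and an odd polynomial $f$ within $\varepsilon$ of $f_s$ on $[0,2b]$.

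By Lemma~\ref{lem:trim}, the element $Y^\circ=\tilde E+\cQ f(W')$ differs negligibly from a member of $\cK_{s+\varepsilon}$. Also $|Y^\circ-Y_k|=O(\varepsilon)$, since $f_s$ is 1-Lipschitz and fixes $Y_k-E$.

Next choose a bounded element $Y'$ within $\varepsilon$ of $Y_k$. Then choose a cutoff $\chi$ with $|(\chi(M,\Xi)-1_S)\circ Y'|\le\varepsilon$. The element $\tilde\chi(t,\Xi)\circ Y'$ differs negligibly from a matrix supported on $S$. Since $Y_k$ is within $\varepsilon$ of $L$, the element $\Delta=Y^\circ-\tilde\chi(t,\Xi)\circ Y'$ has $\|\Delta\|=O(\varepsilon)$.

Let $W$ be given by Lemma~\ref{lem:absorb} for $\Delta$. Up to negligible matrices, $Y^\circ-W$ is supported on $S$ and lies in $\cK_{s+O(\varepsilon)}$. The implied constant does not depend on $\varepsilon$, so a small $\varepsilon$ finishes the proof.
\end{proof}

\subsection{Conditions (N1) and (N2) hold with high probability}

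Use the singular value decomposition of $H$ to write $H_{ij}=x_i^\top y_j$, where the squared lengths $a_i=x_i^\top x_i$ and $b_j=y_j^\top y_j$ satisfy $\sum_ia_i=\sum_jb_j=\|H\|_\tr$. Indices with a zero vector are omitted from the sums below.

\begin{lemma}[Spread]\label{lem:spread}
W.h.p., every $H$ that vanishes on $S$ satisfies
\begin{equation}\label{eq:spread}
\sum_{i,j}\frac{H_{ij}^2}{a_i+b_j}\le K\log^2n\,\|H\|_\tr .
\end{equation}
Consequently (N1) holds.
\end{lemma}

\begin{proof}
We first show that a fixed set $P$ of indices misses $S$ with probability at most $2e^{-|P|/K}$. Choose open intervals with $D_1\times D_2\subset D$, and a nonzero Lipschitz function $0\le f\le1_{D_1}$. The entries of $M$ have a common law, which tends to that of $Z$. So $\sum_Pf(M_{ij})$ has mean at least $|P|/K$. As a function of $(U,V)$ it is $K\sqrt{n|P|}$-Lipschitz in the Frobenius norm.

A $\Lambda$-Lipschitz function on $SO(n_1)\times SO(n)$ falls $u$ below its mean with probability at most $e^{-nu^2/(K\Lambda^2)}$ \cite{Meckes}. So, except with probability $e^{-|P|/K}$, at least $|P|/K$ indices of $P$ have $M_{ij}\in D_1$. Each of them independently has $\Xi_{ij}\in D_2$ with a constant probability. This proves the claim.

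For dyadic $\theta\in[n^{-1/2},1]$ put $k=\lceil K\theta^{-2}\log n\rceil$. Given sets $I$ of rows and $J$ of columns, and vectors $\xi_i,\xi_j'\in\{\pm1\}^k$, define
\[
P=\{(i,j)\in I\times J:|\xi_i^\top\xi'_j|\ge k\theta/\pi\}.
\]
There are at most $(2n2^k)^m$ such sets with $|I|+|J|=m$. By a union bound, w.h.p.\ every one of them that misses $S$ has $|P|\le Kmk$.

Let $z_{ij}$ be the cosine of the angle between $x_i$ and $y_j$. Let $\xi_i,\xi'_j$ record the sides of $k$ random hyperplanes on which these vectors lie. By Hoeffding's inequality, some choice of hyperplanes has $|\xi_i^\top\xi'_j/k-\frac2\pi\arcsin z_{ij}|<\theta/\pi$ for all $i,j$. Then $P$ misses $S$, where $z_{ij}=0$. It also contains every pair in $I\times J$ with $|z_{ij}|\ge\theta$. So there are at most $Km\theta^{-2}\log n$ such pairs. Summing over $\theta$,
\[
\sum_{I\times J}z_{ij}^2\le K(|I|+|J|)\log^2n\qquad\text{for all }I,J.
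\]
The left side of \eqref{eq:spread} is at most
\[
\sum_{i,j}\min\{a_i,b_j\}z_{ij}^2=\int_0^\infty\sum_{a_i>u,\ b_j>u}z_{ij}^2\,\mathrm du\le K\log^2n\Big(\sum_ia_i+\sum_jb_j\Big).
\]
This proves \eqref{eq:spread}. Since $\sum_{i,j}R_{ij}^2(a_i+b_j)\le2n\|R\|_\rc^2\|H\|_\tr$, the Cauchy--Schwarz inequality gives (N1).
\end{proof}

\begin{lemma}[One-sided bound]\label{lem:one}
Fix $q'\in(\rho,1)$. W.h.p., every matrix $H$ with $n$ columns and at least $q'n$ zeros in each row satisfies
\[
\|H\|_\tr\le(\log n)^K\|H(I-VV^\top)\|_\tr .
\]
The transposed statement holds for $U$.
\end{lemma}

\begin{proof}
Put $\Pi=I-VV^\top$ and $\varepsilon=(\log n)^{-K_1}$. Fix $\nu>0$ so small that $(1-16\nu)(1-\rho)>1-q'$ and $\nu<\beta\rho/2$. Suppose $H\ne0$ has $\|H\Pi\|_\tr\le\varepsilon\|H\|_\tr$.

\paragraph{(Selecting rows).}
Some $k_0$ satisfies $k_0\sigma_{k_0}(H)\ge\|H\|_\tr/\log(en)$. Scale $H$ so that $\sigma_{k_0}(H)=1$. Let $O$ hold the top $k_0$ left singular vectors, and let $\omega_i$ be the length of its $i$-th row. Draw $k=\lceil\nu k_0\rceil$ rows independently with probabilities $\omega_i^2/k_0$, and divide each by its $\omega_i$. Call the sampling matrix $\Theta$.

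Since $\E\Theta^\top\Theta\preceq I$, concavity gives $\E\|\Theta A\|_\tr\le\|A\|_\tr$ for every $A$. The rows of $\Theta O$ are independent unit vectors with second moment $I/k_0$. So $\E\|\Theta OO^\top\Theta^\top-I\|_\F^2=k(k-1)/k_0\le\nu k$. Also $HH^\top\succeq OO^\top$.

Put $\Lambda=4\log(en)/\nu$ and $k'=\lceil(1-16\nu)k\rceil$. By Markov's inequality, some $H'=\Theta H$ has $\|H'\Pi\|_\tr\le\varepsilon\Lambda k$ and belongs to the set
\[
\{H'\in\R^{k\times n}:\ \text{each row has at least } q'n \text{ zeros},\ \ \|H'\|_\tr\le\Lambda k,\ \ \sigma_{k'}(H')\ge\tfrac12\}.
\]

\paragraph{(Union bound).}
Apply the volume bound for each zero pattern. It shows that this set contains an $\varepsilon\Lambda k$-net, in trace norm, of size at most $2^{kn}(3/\varepsilon)^{(1-q')kn}$. Some net point $H_0$ then has $\|H_0\Pi\|_\tr\le2\varepsilon\Lambda k$.

Fix $H_0$. Let $\Gamma$ be the matrix of inner products between its top $k'$ right singular vectors and a random orthonormal basis of the range of $\Pi$. It is a $k'\times(n-r)$ corner of a uniformly random orthogonal matrix, and the last bound forces $\|\Gamma\|_\tr\le4\varepsilon\Lambda k$. Put $N=k'(n-r)$. Since $k'<r$, the matrix $\Gamma$ has the density \cite{Meckes}
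\[
\pi^{-N/2}\prod_{i=0}^{k'-1}\frac{\mathit\Gamma((n-i)/2)}{\mathit\Gamma((r-i)/2)}\ \det(I-\Gamma\Gamma^\top)^{(r-k'-1)/2}\le n^{N/2}
\]
on the set $\|\Gamma\|_\op\le1$, where $\mathit\Gamma(\cdot)$ is Euler's function. By Urysohn's inequality, a trace-norm ball of radius $u$ has volume at most $(Ku\sqrt n/N)^N$. So the event has probability at most $(K\varepsilon\Lambda)^N$.

By the choice of $\nu$, the union over the net has probability at most $(K\Lambda\varepsilon^{1/K})^{kn}$, with $K$ independent of $K_1$. For large $K_1$ this is at most $e^{-kn}$. Sum over $k$.
\end{proof}

\begin{lemma}\label{lem:N2}
If $q>d$, then (N2) holds.
\end{lemma}

\begin{proof}
We first couple $M$ with a nearby matrix. Choose an open set $D'$, with null boundary and compact closure in $D$, whose Gaussian measure exceeds $d$. Let $r_1=r^+-r$ be a small constant multiple of $n$, so that the value of $d$ for rank $r^+$ is still below this measure.

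Call the matrices built from the first $r$ columns of $X_1,X_2$ now $U',V'$ and $M'$. Extend them to uniformly distributed orthonormal bases $[U',U_1]$ and $[V',V_1]$ of the column spaces of $X_1,X_2$. Let $\Pp^+$ be the analogue of $\Pp$ for these larger spaces. Let $A,B\in\R^{r_1\times r}$ have new independent $N(0,1/n)$ entries, and put $\omega=1/\log n$. Define
\[
U=(U'+\omega U_1A)(I+\omega^2A^\top A)^{-1/2},\qquad V=(V'+\omega V_1B)(I+\omega^2B^\top B)^{-1/2}.
\]
Then $M=U\Sigma V^\top$ has the required law, and $\Pp^+=\Pp^+\Pp$. W.h.p.\ $\|A\|_\op,\|B\|_\op\le K$.

We have $M-M'=(U-U')\Sigma V^\top+U'\Sigma(V-V')^\top$. The factor $V$ is uniform and independent of $(U,U')$, and the factor $U'$ is uniform and independent of $(V,V')$. So w.h.p.\ all entries of $M-M'$ are $O(\omega\sqrt{\log n})=o(1)$. Hence $S$ contains $S'=\{(i,j):(M'_{ij},\Xi_{ij})\in D'\}$, which does not depend on $A$ or $B$.

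Apply Lemma~\ref{lem:absorb} to $\Delta=G$, with $M'$, $D'$ and rank $r^+$. It gives $G=Y+W+R$, where $Y$ is supported on $S'$, $W=\Pp^+W$ and $|W|\le K$. Choose a negligible sequence $\delta\ge e^{-\ell^2}$ with $\delta^{20}\ge\varepsilon_n$ and, w.h.p., $\delta^4\ge|R|$. Suppose that $H$ vanishes on $S$ and that
\[
\|H\|_\tr=n,\qquad \|\Pp H\|_\tr\le\delta^{20}n .
\]
We derive a contradiction, on events of high probability that do not depend on $H$.

\paragraph{(Step 1: $H$ is close to a small net).}
Restrict $\Pp^+$ to the matrices that vanish on $S'$. Let $\cO$ be the span of its right singular vectors with singular value at most $\delta^4$. The decomposition of $G$ gives $|\cP_\cO G|\le K\delta^4$. Since $G$ is independent of $\cO$, the variable $\|\cP_\cO G\|_\F^2$ is conditionally chi-squared with $\dim\cO$ degrees of freedom. So w.h.p.\ $\dim\cO\le K\delta^8n^2$.

We have $H=\cP_\cO H+\mathcal L\Pp^+H$ for a linear map $\mathcal L$ of norm at most $\delta^{-4}$. The matrix $\Pp^+H$ has trace norm at most $\delta^{20}n$. So it is within Frobenius distance $\delta^{16}\sqrt n$ of a matrix of rank at most $\lceil\delta^8n\rceil$.

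Take nets of mesh $1/n$ for the Frobenius ball of radius $n$ in $\cO$, and for the matrices of that rank and of Frobenius norm at most $n$. Combining them gives a set $\mathcal M$ that does not depend on $A,B$, with
\[
\log|\mathcal M|\le K\delta^8n^2\log n\le\delta^7n^2 .
\]
Some $H_0\in\mathcal M$ satisfies $\|H-H_0\|_\F\le2\delta^{12}\sqrt n$, and so $\|H-H_0\|_\tr\le2\delta^{12}n$.

\paragraph{(Step 2: $H$ is close to low rank).}
Let $k=\lceil\delta^6n\rceil$. We claim that for a fixed matrix $F$ with $n_1$ rows,
\begin{equation}\label{eq:rank}
\sigma_{5k}(F)\le K\omega^{-1}\sigma_k\big((I-UU^\top)F\big)
\end{equation}
holds whenever $\|A\|_\op\le K$, except with probability $e^{-kn/K}$ over $A$.

Put $F_0=U'^\top F$ and $F_\perp=(I-UU^\top)F$. The columns of $U_1-\omega U'A^\top$ are orthogonal to $U$. So $\sigma_k(U_1^\top F-\omega AF_0)\le K\sigma_k(F_\perp)$. If $\sigma_{4k}(F_0)>0$, choose $\Theta$ with $4k$ columns and norm $1/\sigma_{4k}(F_0)$ such that $F_0\Theta$ has orthonormal columns. Then
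\[
(U_1^\top F-\omega AF_0)\Theta=\omega(\Gamma_0-\Gamma),
\]
where $\Gamma_0$ is fixed and $\Gamma\in\R^{r_1\times4k}$ has independent $N(0,1/n)$ entries. For an independent copy $\Gamma'$ and a small constant $u>0$,
\[
\Prob\big(\sigma_k(\Gamma_0-\Gamma)\le u\big)^2\le\Prob\big(\sigma_{2k}(\Gamma-\Gamma')\le2u\big)\le e^{-kn/K}.
\]
The last bound is Gaussian concentration. Indeed, consider the Euclidean distance from the vector of singular values of $\Gamma-\Gamma'$ to the constant vector with entries $\sqrt{2r_1/n}$. It is 1-Lipschitz in the matrix and has mean $o(\sqrt k)$. On the event in question it is at least $\sqrt k/K$.

Thus $\sigma_{4k}(F_0)\le K\omega^{-1}\sigma_k(F_\perp)$. Since $F=F_\perp+U(U'^\top U)^{-1}(F_0-U'^\top F_\perp)$, Weyl's inequality gives \eqref{eq:rank}.

Apply \eqref{eq:rank} to $F=H_0(I-VV^\top)$, conditionally on $B$. Then apply its analogue for $V$ to $H_0^\top$. Since $kn\gg\log|\mathcal M|$, w.h.p.\ every $H_0\in\mathcal M$ satisfies $\sigma_{25k}(H_0)\le K\omega^{-2}\sigma_k(\Pp H_0)$. For our $H_0$ we have $\sigma_k(\Pp H_0)\le3\delta^{12}n/k\le3\delta^6$, so $\sigma_{25k}(H_0)\le\delta^5$. Hence $H$ is within trace-norm distance $2\delta^5n$ of a matrix of rank at most $25k$.

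\paragraph{(Step 3: $H$ lives on few rows and columns).}
Let $I=\{i:a_i>1/\delta\}$ and $J=\{j:b_j>1/\delta\}$. Both sets have size at most $\delta n$. By \eqref{eq:spread}, $\|H_{I^c,J^c}\|_\F^2\le K\delta^{-1}n\log^2n$. Step 2 passes to submatrices, so
\[
\|H_{I^c,J^c}\|_\tr\le\sqrt{25k}\,\|H_{I^c,J^c}\|_\F+2\delta^5n\le\delta^2n .
\]

\paragraph{(Step 4: finishing the proof).}
W.h.p., the row submatrices $U_{I^c}$ and $V_{J^c}$ have smallest singular value at least $1/K$, for all $I,J$ of size at most $\delta n$. This follows from the usual bound for rectangular Gaussian matrices, which fails with probability $e^{-n/K}$, and a union bound over $e^{o(n)}$ sets.

Write $H=UF+F'V^\top+\Pp H$. Let $\Pi$ be the projection of $\R^{J^c}$ onto the orthogonal complement of the columns of $V_{J^c}$. Up to an error of trace norm $\delta^{20}n$, we have $H_{\cdot,J^c}\Pi=UF_{\cdot,J^c}\Pi$. Restricting this to the rows $I^c$ and using Step 3 gives $\|F_{\cdot,J^c}\Pi\|_\tr\le K\delta^2n$. Therefore $\|H_{\cdot,J^c}\Pi\|_\tr\le K\delta^2n$. In other words, $H_{\cdot,J^c}$ is within $K\delta^2n$ of $F''V_{J^c}^\top$ for some $F''$.

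Let $\tilde H$ equal $H$ on the columns $J^c$, and $F''V_J^\top$ on the columns $J$. Then $\|\tilde H(I-VV^\top)\|_\tr\le K\delta^2n$. By \eqref{eq:deg} and $q>\rho$, Lemma~\ref{lem:one} applies to $\tilde H$. It gives $\|H_{\cdot,J^c}\|_\tr\le\delta^{3/2}n$.

Let $H'$ be $H$ with the columns $J^c$ set to zero. Then $\|\Pp H'\|_\tr\le2\delta^{3/2}n$. The rows $J$ of $I-VV^\top$ have smallest singular value $(1-\|V_J\|_\op^2)^{1/2}=\sigma_r(V_{J^c})\ge1/K$. So $\|(I-UU^\top)H'\|_\tr\le K\delta^{3/2}n$. The transposed form of Lemma~\ref{lem:one} gives $\|H'\|_\tr\le\delta n$. Altogether $\|H\|_\tr\le2\delta n$, which contradicts $\|H\|_\tr=n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

\begin{proof}
If $q>\Psi(\kappa)$, then $q>d$. Lemmas~\ref{lem:cert}, \ref{lem:spread} and~\ref{lem:N2} supply the hypotheses of Lemma~\ref{lem:main}. So w.h.p.\ $M$ is the unique minimizer.

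Let $q<\Psi(\kappa)$. If $M$ is a minimizer, the optimality condition gives some $Y\in\cK_1$ supported on $S$. Its mean entry has absolute value at most $\|Y\|_\op/\sqrt{n_1n}=n_1^{-1/2}$. Since w.h.p.\ $|S|\ge qn_1n/2$, this implies $\dist(Y,L)=o(1)$. By Lemma~\ref{lem:approx}, the probability of this event tends to zero.
\end{proof}

\end{document}
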